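# Weak Nonlinearity Brings Back the Curse of Dimensionality for Two-Layer Approximations of Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solutions of linear elliptic PDEs with data of small Barron norm can be $\epsilon$-approximated by two-layer networks of width $d^{O(\log(1/\epsilon))}$. In the bound of Marwah, Lipton, Lu and Risteski for nonlinear variational PDEs, the exponent is instead a power of $1/\epsilon$. We show that this loss is unavoidable.

Fix a smooth, non-quadratic, isotropic Lagrangian that is strongly convex near the origin, such as $\frac12|z|^2+\frac14|z|^4$ or the area integrand. We construct band-limited sources of Barron norm $\mathrm{poly}(d)$ whose solutions have uniformly small gradient, yet require width $d^{\,c\min\{d,\epsilon^{-c}\}}$ for accuracy $\epsilon$ in $H^1$. At a suitable inverse polynomial accuracy in $L^2$, the required width is $\epsilon^{-\Theta(d)}$, as for a grid. The bounds hold for all continuous activations and all weights, under Dirichlet or periodic boundary conditions, and with ellipticity ratio arbitrarily close to one. The proof uses an unstable conical solution to make the PDE act as a threshold gate.

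## 1 Introduction

A neural PDE solver can be efficient in high dimension only if a small network approximates the solution. For elliptic equations, a standard way to find such a network is to run preconditioned gradient descent on the energy and track the Barron norm of the iterates. About $\log(1/\epsilon)$ steps are needed. If the equation is linear, each step multiplies the norm by a fixed factor, so the final exponent is $O(\log(1/\epsilon))$ [2, 3].

Marwah, Lipton, Lu and Risteski [14] extended this method to nonlinear variational equations. There, a step raises the Barron norm to a power $p$, which for polynomial Lagrangians is governed by the degree. Their bound has the form
$$(dB_L)^{\max\{p\log(1/\epsilon),\;p^{\log(1/\epsilon)}\}},\tag{1}$$
where $B_L$ measures the complexity of the Lagrangian.

For fixed $\epsilon$, both branches of (1) are polynomial in $d$, but they behave very differently as $\epsilon$ decreases. At $\epsilon=1/\mathrm{poly}(d)$ the linear branch is quasi-polynomial, while the nonlinear branch can be exponential. One might blame the analysis, since the iterates have huge degree but their high-order terms could be negligible. This leads to the question we study:

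*Does the jump between the two branches belong to the iteration, or to the solution itself?*

We show that it belongs to the solution. It already occurs for one fixed cubic or quartic Lagrangian that depends only on the gradient. It persists when the gradient of the solution is so small that the equation is, at every point, as close as we like to Poisson's equation.

The mechanism is that a weak nonlinearity can act on many length scales in succession. Over $O(\log(1/s))$ dyadic scales it amplifies an input of size $s$ to constant size, and then it saturates. The result is a threshold function of the input, visible on a set whose measure is only polynomially small.

## 2 Overview of Results

Let $\Omega=(0,1)^d$. We impose either zero Dirichlet conditions, or periodic conditions with mean zero.

**Definition 1 (Variational problem).** For a Lagrangian $L:\mathbb R^d\to\mathbb R$ and a source $f$, the energy is $\mathcal E(u)=\int_\Omega (L(\nabla u)-fu)\,dx$. Its Euler–Lagrange equation is
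$$-\mathcal Mu=f,\qquad \mathcal Mu:=\operatorname{div}\big(\nabla L(\nabla u)\big).\tag{2}$$

Three examples to keep in mind are
$$\tfrac12|z|^2+\tfrac13z_1^3,\qquad \tfrac12|z|^2+\tfrac14|z|^4,\qquad \sqrt{1+|z|^2}-1.\tag{3}$$

We say that $f$ has *size at most $B$* if it is a real trigonometric polynomial whose number of terms, largest frequency and Barron norm are all at most $B$. For such a source, the periodic solution of Poisson's equation is exactly a cosine network of width at most $B$.

**Theorem 1 (Informal).** *Let $L=\frac12|z|^2+O(|z|^3)$ be smooth and not quadratic near the origin. Suppose that it is isotropic, or of the form $\frac12|z|^2+\Phi(z_1)$. For every $\delta>0$ there are $c,C>0$ with the following property. If $d\ge42$, $B\ge d^C$ and $\epsilon\le c$, then some source of size at most $B$ has a solution with $|\nabla u^\star|\le\delta$ everywhere, whose $\epsilon$-approximation in $H^1$ requires width, and Barron norm, at least*
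$$B^{\,c\min\{d,\ \epsilon^{-c}\}}.$$

Consequently, any bound of the form $C(\epsilon)(dB)^{e(\epsilon)}$ that covers these solutions must have $e(\epsilon)\ge c\,\epsilon^{-c}$.

We complement this with two upper bounds. A second hidden layer reduces the size of our examples to $B$ neurons. For the periodic cubic equation, the exponent $\epsilon^{-c}$ is optimal up to a doubly logarithmic factor in the power of $\epsilon$. Formal statements are in Section 5.

## 3 Related Work

The unrolling method was developed for linear equations by Marwah, Lipton and Risteski [15] and by Chen, Lu and Lu [2]. Chen and Huang [3] treat the cube with boundary conditions. Barron regularity is known for several classes of linear equations, in some cases with dimension-independent constants [4], and for certain Hamilton–Jacobi–Bellman equations [8]. These results, like [14], are upper bounds.

On the negative side, E and Wojtowytsch [6] show that harmonic functions with Barron boundary values need not be Barron functions. Rezaei and Wojtowytsch [18] find energy gaps and depth separation for certain singular or higher-order functionals. They also show that there is no energy gap for a large class of first-order integral functionals. Our obstruction is quantitative, and it appears for uniformly convex first-order problems with band-limited data. We are not aware of an earlier lower bound for the exponent in (1).

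Depth separation for specially designed targets goes back to Eldan and Shamir [7] and Daniely [5]. Safran [20] and Zhu and Ren [21] obtain it on compact domains without weight restrictions. Closest to our Lemma 4 is [21], which proves an $e^{cd}$ lower bound against arbitrary ridge sums on a cube. Their target is a wave applied to a sum of step-like functions, and ours has a similar shape. We need a base that grows polynomially with $B$, and we use a different argument. It combines the ridge structure of polynomials on a ball [13, 17], Rudin–Shapiro signs [19], and a dimension count in the spirit of Barron's lower bound for linear methods [1].

The main new ingredient is that a fixed, well-conditioned PDE produces such a target from shallow data. Our tools for this are barriers and Bernstein's gradient method [9]. The amplification step is related to the classical fact that linear equations with coefficients homogeneous of degree zero can have solutions with unbounded gradient [16].

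## 4 Notation and Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm with respect to normalized Lebesgue measure on the domain at hand.

**Definition 2 (Two-layer network).** A two-layer network of width $N\geq1$ is a function $v(x)=\sum_{i=1}^N\sigma_i(w_i\cdot x)$, where the $w_i$ are arbitrary vectors and the $\sigma_i$ are arbitrary continuous functions.

Biases and output weights are absorbed into the $\sigma_i$, and no parameter is assumed bounded.

### 4.1 Barron Norms

For $v=\sum_{\omega\in\mathbb Z^d}\hat v(\omega)e^{2\pi i\omega\cdot x}$, the spectral Barron norm is
$$\|v\|_{\mathcal B}=\sum_\omega(1+|\omega|)|\hat v(\omega)|.$$
A real function of finite Barron norm is an average of cosine ridge functions of $H^1$ norm at most $2\pi\|v\|_{\mathcal B}$. Sampling $N$ of them, as in [1], gives a network $v_N$ of width $N$ with
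$$\|v-v_N\|_{H^1}\le2\pi\|v\|_{\mathcal B}/\sqrt N.\tag{4}$$

## 5 Main Result

**Assumption 1.** *Near the origin, $L(z)=\frac12|z|^2+\nu(z_1,|z|^2)$. The function $\nu(t,q)$ is smooth, does not depend on $d$, and satisfies $\nu=\nu_t=\nu_{tt}=\nu_q=0$ at $(0,0)$. Moreover,*
$$\kappa(t):=\partial_{11}L(te_1)/\partial_{22}L(te_1)$$
*is not constant on any neighborhood of $0$.*

For $L=\frac12|z|^2+\Phi(z_1)$ we have $\kappa=1+\Phi''$. For $L=\ell(|z|)$ we have $\kappa(t)=t\ell''(t)/\ell'(t)$ when $t>0$. Since $\kappa(0)=1$, in both families the last condition says exactly that $L$ is not quadratic near the origin.

**Theorem 2 (Main Result).** *Let Assumption 1 hold and let $\delta>0$. There are $\gamma,C>0$, depending only on $\nu$ and $\delta$, with the following property. For every even $r$ with $40\le r\le d-2$ and every $B\ge d^C$, there is a mean-zero source $f$ of size at most $B$ such that, for either boundary condition:*

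1. *Equation (2) has a solution $u^\star$ with $\|\nabla u^\star\|_{L^\infty}\le\delta$.*
2. *Suppose that $\|\nabla(u^\star-v)\|\le r^{-\gamma}$ or $\|u^\star-v\|\le1/B$. Then $\|v\|_{\mathcal B}\ge B^{r/200}$. If $v$ is a two-layer network, its width is at least $B^{r/200}$.*
3. *Some cosine network $v$ with two hidden layers and at most $B$ neurons satisfies $\|\nabla(u^\star-v)\|\le r^{-\gamma}$.*

Theorem 1 follows by taking $r$ to be the largest even integer not exceeding $\min\{d-2,\epsilon^{-1/\gamma}\}$.

*Remark 1.* A polynomial of degree above two has an unbounded Hessian, so it can satisfy the ellipticity bounds of [14] only on a bounded range of gradients. This is why part 1 matters. The function $u^\star$ is the unique minimizer for every strictly convex Lagrangian that agrees with $L$ on $\{|z|\le\delta\}$. For small $\delta$, Lemma 1 provides one whose global ellipticity ratio is $1+O(\delta)$, and then $\mathcal E(0)-\mathcal E(u^\star)=O(\delta^2)$. Thus the hardness is not caused by bad conditioning, a large initial energy gap, or the behavior of $L$ at infinity. Our proofs do not use the results of [14].

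*Remark 2.* Take $r\ge d-3$ and $\epsilon=1/B$. Part 2 gives the lower bound $\epsilon^{-(d-3)/200}$ in $L^2$. For $\delta\le1$, truncating the cosine series of $u^\star$ achieves this accuracy with $(1+2/\epsilon)^d$ plane waves. The optimal width is therefore $\epsilon^{-\Theta(d)}$. At fixed accuracy, $H^1$ is the meaningful norm, because the Dirichlet Poincaré inequality gives $\|u^\star\|\le\delta/(\pi\sqrt d)$.

*Remark 3.* For the first Lagrangian in (3), the next proposition shows that a power of $1/\epsilon$ is close to the true exponent. Its proof is in Appendix E.

**Proposition 1.** *Let $L=\frac12|z|^2+\Phi(z_1)$, where $\Phi(t)=O(t^3)$ is a polynomial. Let $\delta\le1/3$ be such that $|\Phi''|\le1/3$ on $[-3\delta,3\delta]$. Let $u$ be a periodic solution of (2) with $|\nabla u|\le\delta$ and $\|f\|_{\mathcal B}\le B$, where $B\ge3$. For $0<\epsilon\le1/3$ there is $v$ with $\|\nabla(u-v)\|\le2\epsilon$ and*
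$$\|v\|_{\mathcal B}\le\exp\big(\epsilon^{-C\log\log(B/\epsilon)}\big),\qquad C=C(\Phi,\delta).$$

## 6 Proof of Main Result

The argument has three ingredients.

1. In two variables, we build a family of sources, affine in a parameter $s$, whose solutions respond to $s$ like a threshold.
2. We prove a dimension-independent gradient bound, which allows $s$ to depend on the other variables.
3. We show that a threshold of a suitable shallow function is far from every narrow two-layer network.

We first make the problem globally elliptic. Fix a smooth $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

**Lemma 1 (Cutoff).** *Replace $\nu(t,q)$ by $\chi(q/\delta_0^2)\nu(t,q)$, with $\delta_0$ small. Then $\nabla^2L=m(z)(I+E(z))$, where $m$ is scalar and*
$$|m-1|,\quad|E|,\quad|z||\nabla m|,\quad|z|\sup_{|\xi|=1}|\partial_\xi E|\ \le\ C(\nu)\,\delta_0 .$$

Fix $\delta_0=\delta_0(\nu)$ so that the right side is at most $1/50$, and use the modified $L$ from now on. The eigenvalues of $\nabla^2L$ and of $I+E$ then lie in $[0.9,1.1]$. Our solutions will satisfy $|\nabla u|\le\delta_0$, so they also solve the original equation.

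Strong convexity gives existence and uniqueness. Testing with $(u-v)_+$ gives the comparison principle. Since $L(z_1,-z')=L(z_1,z')$, the operator $\mathcal M$ commutes with the map $u(x_1,x')\mapsto-u(-x_1,x')$. Hence sources that are odd in $x_1$ have odd solutions.

Finally, replacing $(L(z),u,f)$ by $(L(-z),-u,-f)$ if necessary, we may assume that $\kappa$ is non-constant on every interval $(-\tau,0)$.

### 6.1 A Threshold Gate in Two Variables

Work on the torus $(\mathbb R/2\mathbb Z)\times(\mathbb R/\mathbb Z)$, and let $S=(0,1)\times(\mathbb R/\mathbb Z)$. For a small length $h$, put
$$R(x)=\big(h^2+\sin^2(\pi x_1/2)+\sin^2(\pi x_2)\big)^{1/2},\qquad Q_h=[20h,21h]\times[0,h].$$
Then $x_1\le R\le2$ on $S$. Also $|\nabla R|\le C$ and $|\nabla^2R|\le C/R$, with $C$ absolute.

**Lemma 2 (Threshold gate).** *There are $C_0=C_0(\nu)$ and arbitrarily small $\tau>0$ for which the following holds, with constants $\beta,s_0\in(0,\tau)$ and $C_1$ depending only on $\nu,\tau$. For every $0<h<\beta/22$ there are a smooth function $u_-$ on the torus, odd in $x_1$, and a smooth function $u_+$ on $\overline S$. With $f_0=-\mathcal Mu_-$, they satisfy:*

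1. *On $S$, we have $-2\tau x_1\le u_-\le0\le u_+\le2\tau x_1$ and $-\mathcal Mu_+\ge f_0+2s_0$.*
2. *$|f_0|\le C_0\tau/R$, $\ |\nabla f_0|\le C_0\tau/R^2$ and $\|f_0\|_{C^4}\le C_1h^{-5}$.*
3. *Let $U_s$ be the odd solution of $-\mathcal MU_s=f_0+s\sin\pi x_1$, and let $G(s)$ be the average of $(U_s-u_-)/h$ over $Q_h$. Then $G:[0,s_0]\to[0,1]$ is nondecreasing, and*
$$G(0)=0,\qquad G(s)\ge\beta\quad\text{for }C_1h^{\beta^2}\le s\le s_0 .$$

The height $\beta$ of the jump is independent of $h$, while its width is a power of $h$. Near the origin, $u_-$ and $u_+$ look like cones. The first is unstable: a positive perturbation of its slope grows like $|x|^{-\beta^2}$ as one moves toward the vertex. The second stops this growth. The proof is in Appendix A.

### 6.2 Bounding the Gradient

For an even integer $M$, let $\Sigma=(\mathbb R/2\mathbb Z)\times(0,M)^{d-1}$, with Dirichlet or periodic conditions in the last $d-1$ variables.

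**Lemma 3 (Dimension-independent gradient bound).** *Let $F$ be smooth and let $-\mathcal Mu=F$ on $\Sigma$. If*
$$|u|\le KR,\qquad|F|\le K/R,\qquad|\nabla F|\le K/R^2,$$
*then $|\nabla u|\le C_2K$, where $C_2$ is an absolute constant.*

The proof, in Appendix B, applies the maximum principle to $|\nabla u|^2+(u/R)^2$.

### 6.3 Bounding the Width

Let $D$ be a power of two. The Rudin–Shapiro signs $\varepsilon_0,\dots,\varepsilon_{D-1}$ satisfy $|\sum_j\varepsilon_je^{ijt}|\le\sqrt{2D}$ for all real $t$ [19]. Define a $1$-periodic function $\sigma$ by setting $\sigma=\varepsilon_j$ on $[\frac j{2D},\frac{j+1}{2D})$ and $\sigma(t+\frac12)=-\sigma(t)$. Its total variation over a period is at most $4D$. Therefore
$$\hat\sigma(0)=0,\qquad|\hat\sigma(k)|^2\le\min\Big\{\frac2D,\frac{D^2}{2k^2}\Big\}\quad(k\neq0).\tag{5}$$
For $\Gamma:\{\pm1\}^r\to\mathbb R$, let $\widehat\Gamma=\mathbb E[\Gamma(\xi)\prod_i\xi_i]$ be its correlation with parity.

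**Lemma 4 (Ridge lower bound).** *Let $r\ge8$, $|\Gamma|\le1$, $|\widehat\Gamma|\ge\alpha>0$ and $D\ge(32r^{3/2}/\alpha^2)^8$. Every two-layer network within $\alpha/4$ of $\Gamma(\sigma(y_1),\dots,\sigma(y_r))$ in $L^2([0,1]^r)$ has width at least $D^{r/2}$.*

**Lemma 5 (A jump correlates with parity).** *Let $r=2n$ and $0=G_0\le G_1\le\dots\le G_n$, with $G_1\ge\frac23G_n$. Then $\Gamma(\xi)=G_{|\xi_1+\dots+\xi_r|/2}$ satisfies $|\widehat\Gamma|\ge G_1/(3\sqrt r)$.*

Both lemmas are proved in Appendix C.

### 6.4 Completing the Proof

**Parameters.** Choose $\tau$ in Lemma 2 so that $C_2(C_0+24)\tau\le\min\{\delta,\delta_0\}$. In this subsection, constants depend only on $\nu$ and $\delta$.

Fix an integer $J$ with $(2/3)^J<\beta$, and put $s_j=s_0r^{-2j}$. Let $h=r^{-C_3}$, with $C_3$ so large that $h<\beta/22$ and $C_1h^{\beta^2}\le s_J$. Since $G(s_0)\le1$ and $G(s_J)\ge\beta$, some $s_*=s_j$ with $j<J$ satisfies
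$$G(s_*/r^2)\ge\max\{\beta,\tfrac23G(s_*)\}.$$
By Lemma 5, the function
$$\Gamma(\xi)=G\Big(s_*\big(\tfrac1r\textstyle\sum_i\xi_i\big)^2\Big)$$
has $|\widehat\Gamma|\ge\alpha:=\beta/(3\sqrt r)$.

Put $\eta=r^{-2\gamma}$, where $\gamma$ is a large constant chosen below. In particular, $\eta\le s_0$. Let $D$ be the largest power of two with $D^{19}\le B$, and let $M=D^4$. The constant in the hypothesis $B\ge d^C$ is chosen last. We may therefore assume that $D\ge B^{1/20}$ and that $D$ exceeds any prescribed power of $d$, $1/h$, $1/\eta$ and $1/\alpha$.

**The source.** Let $\psi$ be the Fejér mean of $\sigma$ of order $D^3$. Then $|\psi|\le1$, and Bernstein's inequality gives $|\psi'|\le2\pi D^3$. By (5), $\|\psi-\sigma\|^2\le2/D\le\eta^2$. Set
$$\phi(y)=\Big(\frac1r\sum_{i=1}^r\psi(y_i)\Big)^2\in[0,1],\qquad\text{so that}\quad \operatorname{Lip}(\phi)/M\le\eta .$$

By Lemma 2(2), the square Fourier partial sum of $f_0$ of degree $D$ has $C^1$ error at most $Ch^{-5}/D\le\eta/10$. This error vanishes at $x_1=0$ and $x_1=1$. Adding $\frac\eta{10}\sin\pi x_1$ therefore gives an odd trigonometric polynomial $\tilde f_0$ with
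$$\tilde f_0\ge f_0\ \text{ on }S,\qquad|\tilde f_0-f_0|\le\eta,\qquad|\nabla(\tilde f_0-f_0)|\le\eta .$$
Writing $y=(x_3,\dots,x_{r+2})/M$, define
$$F(x)=\tilde f_0(x_1,x_2)+s_*\phi(y)\sin\pi x_1,\qquad f(X)=MF(MX).$$
The function $f$ has mean zero and at most $D^7$ terms. Its frequencies are integer vectors of length at most $D^6$, and $|f|\le D^5$. Hence its size is at most $D^{19}\le B$.

**Part 1.** Let $u$ solve $-\mathcal Mu=F$ on $\Sigma$. It is odd and $2$-periodic in $x_1$, so it vanishes when $x_1\in\mathbb Z$. Thus $u^\star(X)=u(MX)/M$ solves (2) on $\Omega$ with the chosen boundary condition.

For $0<x_1<1$ we have $f_0\le F\le f_0+2s_0$, and comparison gives $u_-\le u\le u_+$. Hence $|u|\le2\tau R$. Lemma 3 applies with $K=(C_0+24)\tau$ and gives $|\nabla u^\star|\le\min\{\delta,\delta_0\}$.

**Part 2.** Because $y$ varies slowly, $u$ is close to the function obtained by solving each two-dimensional problem separately. The next lemma is proved in Appendix D.

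**Lemma 6 (Slow variables).** *Let $W(x)=U_{s_*\phi(y)}(x_1,x_2)$. Then $\|\nabla(u-W)\|\le C\eta$ on $(0,M)^d$. Moreover, some cosine network $v$ with two hidden layers and at most $B$ neurons satisfies $\|\nabla(W-v)\|\le C\eta$. The constant $C$ does not depend on $\gamma$.*

For a function $w$ on the cell $(-1,1)\times(0,1)$, let $\mathcal Pw$ be the average over $Q_h$ of
$$\frac{w(x_1,x_2)-w(-x_1,x_2)}{2h}.$$
By Cauchy–Schwarz,
$$|\mathcal Pw|\le Ch^{-1}\|\partial_1w\|,\qquad|\mathcal Pw|\le Ch^{-2}\|w\|.\tag{6}$$
We have $G(s)=\mathcal P(U_s-u_-)$. Strong convexity gives $\|U_s-U_{s'}\|_{H^1}\le C|s-s'|$, so $G$ is $Ch^{-1}$-Lipschitz. It follows that
$$\|G(s_*\phi(y))-\Gamma(\sigma(y_1),\dots,\sigma(y_r))\|\le Ch^{-1}\eta.\tag{7}$$

Let $v$ be a two-layer network of width $N$ such that
$$\|\nabla(u^\star-v)\|\le2r^{-\gamma}\quad\text{or}\quad\|u^\star-v\|\le2D^{-5}.\tag{8}$$
Put $v_M(x)=Mv(x/M)$. In the second case, $\|u-v_M\|\le2/D\le hr^{-\gamma}$.

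The translates of the cell by $2\mathbb Z\times\mathbb Z$ that lie in $(0,M)^2$ cover at least half of that square. Apply (6) to $W-u$ and to $u-v_M$ on each translate, square, and average over the translates and the remaining variables. By Lemma 6, for some translate and some value of $(x_{r+3},\dots,x_d)$,
$$\|\mathcal PW-\mathcal Pv_M\|_{L^2_y([0,1]^r)}\le Ch^{-1}r^{-\gamma}.$$

Here $\mathcal PW$ equals $G(s_*\phi(y))$ plus a constant. Also $\mathcal Pv_M$ is a network of width $N$ in $y$, because averaging translates of a ridge function preserves its direction. Together with (7), this gives a width-$N$ network within $Ch^{-1}r^{-\gamma}$ of $\Gamma(\sigma(y_1),\dots,\sigma(y_r))$. Choose $\gamma$ so that this error is at most $\alpha/4$. Lemma 4 then gives
$$N\ge D^{r/2}\ge B^{r/200}.$$

Finally, let $v$ be any function as in part 2, with $b=\|v\|_{\mathcal B}<\infty$. We may take $v$ real. By (4), it lies within $D^{-5}$ in $H^1$ of a network of width at most $(2\pi bD^5)^2+1$. That network satisfies (8). Therefore
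$$b\ge D^{r/4-6}\ge D^{r/10}\ge B^{r/200}.$$

**Part 3.** Rescale the network in Lemma 6, taking $\gamma$ large enough that $2C\eta\le r^{-\gamma}$. ∎

## 7 Conclusion and Future Work

For two-layer networks, a power of $1/\epsilon$ in the exponent is a real cost of nonlinearity. Within the two families of Theorem 1, and with periodic conditions, the quadratic Lagrangian is the only one for which all small-gradient solutions with polynomial-size sources have approximations of width $\mathrm{poly}(d,1/\epsilon)$.

Several questions remain. Our constant $c$ is small and depends on $\delta$, and we do not know the optimal dependence. Proposition 1 covers only periodic problems that are nonlinear in one direction, and it leaves a doubly logarithmic gap. Our sources have polynomially growing Barron norm, so the theorem does not address sources whose norm stays bounded as $d\to\infty$.

## Appendix A. Proofs for Section 6.1: The Threshold Gate

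### A.1 Proof of Lemma 1

On $\{t^2\le q\le2\delta_0^2\}$, Taylor's theorem gives $|\partial_t^i\partial_q^j\nu|\le C\delta_0^{3-i-2j}$ for $i+j\le3$. This holds both before and after the cutoff. Direct computation gives
$$\nabla^2L=(1+2\nu_q)I+\nu_{tt}e_1e_1^T+2\nu_{tq}(e_1z^T+ze_1^T)+4\nu_{qq}zz^T.$$
Let $m=1+2\nu_q$, and let $mE$ be the sum of the other terms. The derivative bounds show that $m$ and $E$ are Lipschitz, the latter in Frobenius norm, with constants independent of $d$ and $\delta_0$. Both $m-1$ and $E$ vanish at $z=0$ and for $|z|\ge2\delta_0$. The claim follows. ∎

### A.2 Proof of Lemma 2

Let $A(z)$ be the Hessian of $L(z_1,z_2,0,\dots,0)$ in $(z_1,z_2)$. For functions of two variables, $\mathcal Mu=A(\nabla u):\nabla^2u$. By symmetry, $A(te_1)=\operatorname{diag}(a_1(t),a_2(t))$, and $\kappa=a_1/a_2$.

**Step 1: three homogeneous functions.** Use polar coordinates $(\varrho,\theta)$ on the half-plane $x_1\ge0$, and let $e_\theta=(-\sin\theta,\cos\theta)$. If $V=\varrho\,\Theta(\theta)$, then
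$$\nabla^2V=\frac{\Theta''+\Theta}{\varrho}\,e_\theta e_\theta^T.$$
Put
$$q_t(\theta)=e_\theta^TA(te_1)e_\theta=a_2(t)\cos^2\theta\,\big(1+\kappa(t)\tan^2\theta\big).$$

There are arbitrarily small $\tau\in(0,1/84)$ such that $t_-=-\tau$ satisfies $\kappa'(t_-)\ne0$ and $\kappa(t_-)\ne1$. Fix one, and choose $t_+\in(0,\tau)$ with $\kappa(t_+)\ne\kappa(t_-)$. Write $q_\pm=q_{t_\pm}$ and $\dot q=\partial_tq_t|_{t=t_-}$.

The functions $1/q_-$, $1/q_+$ and $\dot q/q_-^2$ are linearly independent. Indeed, after multiplication by $\cos^2\theta$ they are rational functions of $\tan^2\theta$. The first has a simple pole at $-1/\kappa(t_-)$, the second has a simple pole at $-1/\kappa(t_+)$, and the third has a double pole at $-1/\kappa(t_-)$. We can therefore choose $g\in C_c^\infty(-\pi/2,\pi/2)$ with
$$\int\frac{g\cos\theta}{q_-}\,d\theta=0,\qquad\int\frac{g\cos\theta}{q_+}\,d\theta=2,\qquad\int\frac{g\dot q\cos\theta}{q_-^2}\,d\theta=2 .$$

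The problem $\Theta''+\Theta=k$, $\Theta(\pm\pi/2)=0$ is solvable whenever $\int k\cos\theta\,d\theta=0$. Hence there are smooth solutions, vanishing at $\pm\pi/2$, of
$$\Theta_-''+\Theta_-=\frac g{q_-},\qquad\Theta_+''+\Theta_+=\frac g{q_+}-1,\qquad\Theta_0''+\Theta_0=1-\frac{g\dot q}{q_-^2}.\tag{9}$$
Let $V_-,V_+,V_0$ be the corresponding $1$-homogeneous functions. Each is $O(x_1)$. Near each boundary ray $V_-$ is a multiple of $x_1$, so its odd extension is smooth away from the origin.

Below, the constants in $O(\cdot)$ depend on the choices made so far, but not on $\beta$ or $h$. We take $\beta$ small in terms of these constants.

**Step 2: the two barriers.** Let $\chi_h=\chi(8\varrho)(1-\chi(\varrho/h))$. It is supported in $h\le\varrho\le1/4$ and equals $1$ for $2h\le\varrho\le1/8$. On $[0,1]\times[-\frac12,\frac12]$ define
$$u_-=\frac{t_-}{\pi}\sin\pi x_1+\beta\chi_hV_-,$$
$$u_+=t_+x_1(1-x_1)+\beta\chi_hV_++\sqrt\beta\,h\,(1-e^{-x_1/h}).$$
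Extend both periodically in $x_2$, and extend $u_-$ oddly in $x_1$. For small $\beta$, the bounds on $u_\pm$ in part 1 follow from $V_\pm=O(x_1)$.

On the support of $\chi_h$, the functions $R$ and $\varrho$ are comparable. Thus $\nabla^k(\chi_hV_\pm)=O(R^{1-k})$ for $k\le6$. For small $\beta$ this gives $|\nabla^ku_-|\le C\tau R^{1-k}$ for $1\le k\le6$, with $C$ absolute. Part 2 follows by the chain rule.

To verify that $u_+$ is a supersolution, note that $\frac{t_-}\pi\sin\pi x_1$ is convex on $[0,1]$. Therefore
$$\mathcal Mu_+-\mathcal Mu_-\le-1.8\,t_+-0.9\sqrt\beta\,h^{-1}e^{-x_1/h}+\beta H,$$
where
$$H=A(\nabla u_+):\nabla^2(\chi_hV_+)-A(\nabla u_-):\nabla^2(\chi_hV_-).$$
We estimate $H$ in three regions.

- For $\varrho\le2h$, we have $H=O(1/h)$. The exponential term absorbs $\beta H$ when $\beta$ is small.
- For $\varrho\ge1/8$, we have $H=O(1)$.
- In between, $\nabla u_\pm=t_\pm e_1+O(\varrho+\sqrt\beta)$. By (9), $H=\varrho^{-1}\big(-q_++O(\sqrt\beta)\big)+O(1)$, which is bounded above.

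Thus $\mathcal Mu_+-\mathcal Mu_-\le-t_+$ for small $\beta$. This completes part 1, with $s_0=t_+/2$.

By comparison on $S$, the function $U_s$ is nondecreasing in $s$, with $U_0=u_-$ and $U_s\le u_+$ for $s\le s_0$. Hence $G$ is nondecreasing, $G(0)=0$, and $G\le84\tau\le1$.

**Step 3: a lower bound at a fixed scale.** Choose $\zeta\in C_c^\infty(\beta/2,2\beta)$ with $\zeta(\beta)=1$. On the support of $\zeta(\varrho)$, the function $u_-$ does not depend on $h$. For $0\le b\le1$, consider
$$\mathcal M\big(u_-+bx_1\zeta(\varrho)\big)-\mathcal Mu_- .$$
This function is odd in $x_1$, is supported in $\varrho\le2\beta$, and has gradient at most $C_\beta b$, where $C_\beta\ge1$ does not depend on $h$. Its absolute value on $S$ is therefore at most $C_\beta b\sin\pi x_1$. Comparison with $b=s/C_\beta$ gives
$$U_s\ge u_-+(s/C_\beta)\,x_1\qquad\text{on }\{\varrho=\beta,\ x_1\ge0\}.\tag{10}$$

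**Step 4: amplification.** On the half-annulus $\{2h<\varrho<\beta,\ x_1>0\}$, put
$$a=\beta(h/\varrho)^{\beta^2}\le\beta,\qquad w=a\,(x_1+\beta V_0).$$
Then $\frac12ax_1\le w\le2ax_1$. The derivatives of $a$ carry a factor $\beta^2$, so
$$\nabla w=a\big(e_1+O(\beta)\big),\qquad\nabla^2w=\frac{a\beta}\varrho\Big[\Big(1-\frac{g\dot q}{q_-^2}\Big)e_\theta e_\theta^T+O(\beta)\Big].$$
Since $\varrho<\beta$, we also have
$$\nabla u_-=t_-e_1+O(\beta),\qquad\nabla^2u_-=\frac\beta\varrho\Big[\frac g{q_-}e_\theta e_\theta^T+O(\beta)\Big].$$
It follows that
$$\begin{aligned}\mathcal M(u_-+w)-\mathcal Mu_-&=A(\nabla u_-+\nabla w):\nabla^2w+\big[A(\nabla u_-+\nabla w)-A(\nabla u_-)\big]:\nabla^2u_-\\&=\frac{a\beta}\varrho\Big[q_-\Big(1-\frac{g\dot q}{q_-^2}\Big)+\dot q\,\frac g{q_-}+O(\beta)\Big]\\&=\frac{a\beta}\varrho\big[q_-+O(\beta)\big]>0 .\end{aligned}$$
So $u_-+w-4\beta h$ is a subsolution for the source $f_0$.

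Suppose that $s\ge2C_\beta h^{\beta^2}$. This subsolution lies below $U_s$ on all three parts of the boundary:

- On $x_1=0$, we have $w=0$.
- On $\varrho=2h$, we have $w\le4\beta h$ and $u_-\le U_s$.
- On $\varrho=\beta$, we have $w\le2h^{\beta^2}x_1$, and (10) applies.

By comparison, $U_s-u_-\ge w-4\beta h$ in the half-annulus. On $Q_h$ we have $\varrho<22h$, so $a\ge\beta/2$ and $w\ge5\beta h$. Therefore $G(s)\ge\beta$. ∎

## Appendix B. Proofs for Section 6.2: Bounding the Gradient

We prove Lemma 3. Let $\mathcal A=(I+E(\nabla u)):\nabla^2$, regarded as a linear operator, so that $\mathcal Au=-F/m$. The first two steps are needed only in the Dirichlet case.

**Step 1: qualitative regularity.** We use the following standard facts for uniformly elliptic equations of the form (2) with smooth source [9, Chapter 8; 11, Chapter 4; 12]. Solutions are smooth in the interior, and continuous up to a Lipschitz boundary on which they have zero data. On a ball, or on a half-ball with zero data on the flat part, they satisfy local $C^{1,\alpha}$ estimates in terms of $d$, $L$, $\sup|u|$ and $\sup|F|$.

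It remains to consider the edges. At the edge $x_i=x_j=0$, direct computation gives
$$\mathcal A(x_ix_j)^{2/3}\le-0.3\,(x_ix_j)^{-1/3}\le-0.3\,M^{-2/3}.$$
By the maximum principle, $|u|\le C'(x_ix_j)^{2/3}$ for some finite $C'$. The other edges are treated identically.

Let $x$ be at a small distance $\rho$ from the union of the edges. The ball $B(x,\rho/4)$ meets at most one face. The rescaled function $u(x+\rho\,\cdot)/\rho$ solves the same equation with a bounded source, and its supremum on the rescaled ball is $O(\rho^{1/3})$. The local estimates and interpolation give $\nabla u(x)\to0$ as $\rho\to0$. Thus $u\in C^1(\overline\Sigma)$. No constant from this step is used below.

**Step 2: the boundary.** Let $x^0$ lie in the face $x_j=0$. Opposite faces are handled in the same way. Let $\Pi$ be the projection onto the coordinates $\{1,2,j\}$, and put $\rho=cR(x^0)$. For a small absolute $c$, the function $R$ is within a factor $2$ of $R(x^0)$ on
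$$\mathcal C=\{x\in\Sigma:|\Pi(x-x^0)|<\rho\}.$$
Consider
$$b(x)=CK\Big[\frac{|\Pi(x-x^0)|^2}\rho+8x_j\Big(1-\frac{x_j}\rho\Big)\Big].$$
It involves at most three variables, so $\mathcal Ab\le CK(6.6-14.4)/\rho$. For a large absolute $C$, we have $\mathcal Ab\le-|\mathcal Au|$ in $\mathcal C$ and $b\ge|u|$ on $\partial\mathcal C$. Hence $|u|\le b$ in $\mathcal C$, which gives $|\nabla u(x^0)|\le8CK$.

**Step 3: the interior.** Let $\xi=\nabla^2u\,\nabla u$. Differentiating the equation gives
$$\sum_k\partial_ku\;\mathcal A\partial_ku=-\partial_\xi E:\nabla^2u-\frac{\nabla u\cdot\nabla F}m+\frac{F\,\partial_\xi m}{m^2}.$$
By Lemma 1, both $|\partial_\xi E|$ and $|\partial_\xi m|$ are at most $|\nabla^2u|/50$. The remaining term in $\frac12\mathcal A|\nabla u|^2$ is at least $0.9|\nabla^2u|^2$. Therefore
$$\tfrac12\mathcal A|\nabla u|^2\ge-2|\nabla u||\nabla F|-F^2\ge-\frac{2K|\nabla u|+K^2}{R^2}.$$

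Since $R$ depends on only two variables and $|u/R|\le K$, we also have
$$|\nabla(u/R)|^2\ge\frac{\frac12|\nabla u|^2-CK^2}{R^2},\qquad|\mathcal A(u/R)|\le\frac{C(K+|\nabla u|)}{R^2},$$
with absolute constants. Hence $Z=|\nabla u|^2+(u/R)^2$ satisfies
$$\tfrac12R^2\mathcal AZ\ge0.45|\nabla u|^2-CK|\nabla u|-CK^2 .$$
At an interior maximum of $Z$, this forces $|\nabla u|\le CK$. At a boundary maximum, Step 2 gives the same bound. Thus $Z\le CK^2$ everywhere. ∎

## Appendix C. Proofs for Section 6.3: Bounding the Width

### C.1 Proof of Lemma 4

Let $g(y)=\Gamma(\sigma(y_1),\dots,\sigma(y_r))$. Let $v$ have directions $w_1,\dots,w_N$ and satisfy $\|g-v\|\le\alpha/4$.

Let $\mathbb B\subset\mathbb R^r$ be the centered ball of radius $\rho=\alpha^2/(32r)$, with normalized measure. Let $\mathcal R\subset L^2(\mathbb B)$ be the closed complex span of all continuous ridge functions in the directions $w_i$. Write $T$ for the orthogonal projection onto $\mathcal R$, and $e_\omega(y)=e^{2\pi i\omega\cdot y}$.

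**Averaging over translations.** Every translate $v(c+\cdot)$ belongs to $\mathcal R$. Parseval's identity in $c$ gives
$$\sum_\omega|\hat g(\omega)|^2\|(I-T)e_\omega\|^2=\int_{[0,1]^r}\|(I-T)g(c+\cdot)\|^2\,dc\le\|g-v\|^2+2r\rho\le\frac{\alpha^2}8 .$$
Here we compared with $v$ for $c\in[\rho,1-\rho]^r$, and used $|g|\le1$ for the other $c$.

Put $K=2rD^2$, and define
$$\mathcal W=\{\omega:0<|\omega_i|\le K\text{ for all }i\},\qquad p_\omega=\prod_i|\hat\sigma(\omega_i)|^2.$$
For $\omega\in\mathcal W$, only the top Walsh coefficient of $\Gamma$ contributes to $\hat g(\omega)$. Thus $|\hat g(\omega)|^2\ge\alpha^2p_\omega$. By (5),
$$p_\omega\le(2/D)^r,\qquad\tfrac12\le(1-D^2/K)^r\le\sum_{\mathcal W}p_\omega\le1.$$
Consequently,
$$\sum_{\mathcal W}p_\omega\|Te_\omega\|^2\ge\frac38.\tag{11}$$

**Reduction to finite dimension.** Let $\Pi$ be the orthogonal projection of $L^2(\mathbb B)$ onto the polynomials of degree less than $K$. Conditional expectation given $w\cdot y$ preserves this space. To see this, rotate so that $w$ is parallel to $e_1$. The average of a monomial $y_1^a(y')^b$ over a slice is then zero, or a multiple of $y_1^a(\rho^2-y_1^2)^{|b|/2}$ with $|b|$ even.

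Conditional expectation is self-adjoint, so it commutes with $\Pi$. Therefore $\Pi$ maps a ridge function to a ridge polynomial in the same direction. It follows that $\Pi$ commutes with $T$, and that $\Pi T$ is an orthogonal projection of rank at most $NK$.

For $\omega\in\mathcal W$, Taylor's theorem gives
$$\|(I-\Pi)e_\omega\|\le(2\pi e\rho|\omega|/K)^K\le\tfrac14.$$
Hence (11) implies $\sum_{\mathcal W}p_\omega\|\Pi Te_\omega\|^2\ge1/4$.

**Counting.** The ball $\mathbb B$ fits in a unit cube. By Parseval's identity, every unit vector $b\in L^2(\mathbb B)$ therefore satisfies $\sum_\omega|\langle e_\omega,b\rangle|^2=1/\operatorname{vol}(\mathbb B)$. Summing over an orthonormal basis of the range of $\Pi T$ gives
$$\frac14\le\Big(\frac2D\Big)^r\frac{NK}{\operatorname{vol}(\mathbb B)}.$$
Since $\operatorname{vol}(\mathbb B)\ge(2\rho/\sqrt r)^r$, we conclude that
$$N\ge\frac1{8rD^2}\Big(\frac{D\alpha^2}{32r^{3/2}}\Big)^r\ge D^{7r/8-3}\ge D^{r/2}.\qquad∎$$

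### C.2 Proof of Lemma 5

The event $\sum_i\xi_i=2k$ has probability $p_k=4^{-n}\binom{2n}{n+k}$, and on it the parity equals $(-1)^{n-k}$. Summation by parts gives
$$(-1)^n\widehat\Gamma=\sum_{j=1}^n(G_j-G_{j-1})T_j,$$
where
$$T_j=\sum_{|k|\ge j}(-1)^kp_k=2(-1)^j4^{-n}\binom{2n-1}{n-j}.$$
We have $|T_j|\le|T_1|=p_0$ and $p_0\ge1/\sqrt{2r}$. Therefore
$$|\widehat\Gamma|\ge p_0\big(G_1-(G_n-G_1)\big)\ge\frac{p_0G_1}2\ge\frac{G_1}{3\sqrt r}.\qquad∎$$

## Appendix D. Proofs for Section 6.4: Slow Variables

We prove Lemma 6. On $[0,s_0]$, the map $s\mapsto U_s$ is bounded and Lipschitz into $H^1$, uniformly in $h$. Hence $Y=(\partial_1W,\partial_2W,0,\dots,0)$ satisfies
$$\|\nabla W-Y\|\le C\operatorname{Lip}(\phi)/M\le C\eta .$$
Only the first two components of $\nabla L(Y)$ can be nonzero. So, in the weak sense,
$$-\operatorname{div}\nabla L(Y)=f_0+s_*\phi(y)\sin\pi x_1 .$$
This differs from $F$ by at most $\eta$.

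In the periodic case, let $\zeta=1$. In the Dirichlet case, let $\zeta$ be the minimum of $1$ and the distance from $(x_2,\dots,x_d)$ to the boundary of $(0,M)^{d-1}$. Up to a null set, $\{\zeta<1\}$ is a union of full two-dimensional period cells, and its relative measure is at most $2d/M$. On almost every such cell, the integral of $W^2+|\nabla W|^2$ is at most $C$. Thus
$$\|\nabla(\zeta W)-\nabla W\|\le C\sqrt{d/M}\le C\eta .$$

The function $e=u-\zeta W$ is an admissible test function. It vanishes for $x_1\in\mathbb Z$, so $\|e\|\le\|\nabla e\|$. Strong convexity gives
$$0.9\|\nabla e\|^2\le\big\langle\nabla L(\nabla u)-\nabla L(\nabla(\zeta W)),\nabla e\big\rangle\le\eta\|e\|+1.1\|Y-\nabla(\zeta W)\|\,\|\nabla e\|.$$
This proves the first claim.

For the second claim, difference quotients on the torus give
$$\|U_s\|_{H^2}\le C\|f_0+s\sin\pi x_1\|\le C/h.$$
Define $\Psi(x_1,x_2,t)=U_{s_*|t|}(x_1,x_2)$ for $|t|\le1$, and extend it with period $2$ in $t$. Let $\Psi_D$ be its Fejér mean of order $D$ in all three variables. The Fejér kernel has first absolute moment $O(D^{-1/2})$, so
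$$\sup_t\|\Psi_D(\cdot,t)-\Psi(\cdot,t)\|_{H^1}\le Ch^{-1}D^{-1/2}\le\eta .$$
The map $t\mapsto\Psi_D(\cdot,t)$ is still $C$-Lipschitz into $H^1$. Hence $v=\Psi_D(x_1,x_2,\phi(y))$ satisfies $\|\nabla(W-v)\|\le C\eta$.

This $v$ is a sum of $O(D^3)$ cosines of affine functions of $(x_1,x_2,\phi(y))$. A first hidden layer computes $\phi$ with at most $D^7$ cosines. Two further neurons supply $x_1$ and $x_2$ to arbitrary $C^1$ accuracy, through $\lambda^{-1}\sin(\lambda x_i)$ with $\lambda$ small. The total number of neurons is at most $B$. ∎

## Appendix E. Proof of Proposition 1

We modify the preconditioned iteration of [14] by smoothing and clipping, so that the nonlinearity is evaluated only where it is contractive. Write $\|g\|_A=\sum_\omega|\hat g(\omega)|$, which is submultiplicative.

Let $\mathcal T$ be the Fourier multiplier with symbol $\omega_1^2/|\omega|^2$, set to zero at $\omega=0$. Then $w=\partial_1u$ satisfies
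$$w=w_0-\mathcal T\Phi'(w),\qquad w_0=\partial_1(-\Delta)^{-1}f,\qquad\|w_0\|_A\le B .$$
Difference quotients show that $u\in H^2$. We have $\|\nabla w\|\le\|\Delta u\|\le B+\frac13\|\nabla w\|$, so $\|\nabla w\|\le2B$.

**Smoothing.** Let $H=e^{t_0\Delta}$ with $t_0=(\epsilon/2B)^2$. Then $\|Hw-w\|\le\epsilon$. Moreover,
$$H\mathcal T=-\int_{t_0}^\infty\partial_1^2e^{t\Delta}\,dt .$$
The second derivative of the heat kernel on the circle has $L^1$ norm at most $Ce^{-t}/t$, and the heat semigroup in the other variables is an $L^\infty$ contraction. Hence $\|H\mathcal T\|_{L^\infty\to L^\infty}\le K/3$ for some $K=C\log(B/\epsilon)\ge3$.

**Clipping.** Jackson's theorem [10] approximates a $\lambda$-Lipschitz function on $[-K,K]$ by a polynomial of degree $k$ with uniform error $O(\lambda K/k)$. It gives a polynomial $q_0:[-K,K]\to[0,1]$ of degree $O(K)$ with
$$q_0\ge\tfrac23\ \text{ for }|t|\le\delta,\qquad q_0\le\tfrac13\ \text{ for }2\delta\le|t|\le K.$$
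Let $q(t)$ be the probability that a majority of $\lceil C\log(K/\epsilon)\rceil$ independent trials succeed, each with success probability $q_0(t)$. By Hoeffding's inequality, $q\ge1-\epsilon$ on the first set and $q\le\delta/K$ on the second.

On $[-K,K]$, the polynomial $Q(t)=\int_0^tq$ is $1$-Lipschitz and bounded by $3\delta$. Also $|Q(t)-t|\le\epsilon$ for $|t|\le\delta$. Set $P=\Phi'\circ Q$. Its degree is at most some $k\le CK^2$, and $|P|\le1/3$ on $[-K,K]$.

**Iteration.** Let $v_0=0$ and
$$v_{j+1}=Hw_0-H\mathcal TP(v_j)=Hw+H\mathcal T\big(\Phi'(w)-P(v_j)\big).$$
The second expression shows inductively that $|v_j|\le K$. It also gives
$$\|v_{j+1}-w\|\le\epsilon+\tfrac13\big(\|v_j-w\|+\epsilon\big).$$
After $T=\lceil\log(1/\epsilon)\rceil$ steps, $\|v_T-w\|\le3\epsilon$. Then $v=(-\Delta)^{-1}\big(f+\partial_1P(v_T)\big)$ satisfies $\|\nabla(u-v)\|\le\frac43\epsilon$.

A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has absolute coefficient sum at most $C^k$, as one sees from its Chebyshev expansion. Hence
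$$\|v_{j+1}\|_A\le B+\big(C\max\{1,\|v_j\|_A\}\big)^k,\qquad\|v\|_{\mathcal B}\le B+\|P(v_T)\|_A .$$
Unrolling this recursion gives
$$\log\|v\|_{\mathcal B}\le(CK^2)^{T+1}\log B\le\epsilon^{-C\log\log(B/\epsilon)}.\qquad∎$$
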